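# Causal Lifting Without Mechanism Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal lifting transfers the result of an intervention on one node pair to other pairs. Cotta, Bevilacqua, Ahmed and Ribeiro proved that it is valid along the orbits of the observed graph's automorphism group, under four assumptions on the mechanisms and two on the noise. We show that all six can be dropped. In every model of their universal family, the joint law of the outcomes of all probe sequences is invariant under automorphisms, and this is the only constraint on that law.

We then determine how far lifting extends where it is no longer exact. For counterfactual queries, the worst-case error is an explicit ratio of representation dimensions, and a sharp de Finetti bound replaces the assumption of independent noise. For pairs in different orbits, the worst-case distance between outcome laws is $\min\{1,L\delta\}$, where $L$ is the model's sensitivity to link deletion and $\delta$ depends only on the graph. In every graph, pairs with isomorphic $r$-neighborhoods have $\delta=O(\log^2 r/r)$, which is optimal up to the logarithms. Lifting therefore applies to graphs without automorphisms and to mechanisms that are not local.

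## 1 Introduction

In *The Design of Experiments* [2], Fisher considered a lady who claimed to taste whether the milk had been poured before the tea. One could try to make the test fair by requiring all cups to be alike in every other respect. Fisher regarded this as impossible, and observed that it is also unnecessary. Presenting the cups in random order supplies the symmetry that the inference needs, however the cups differ.

The same choice arises in causal link prediction. Suppose that we recommend a friendship between two users, and that another pair of users occupies an indistinguishable position in the network. We would like to say that the second pair would respond in the same way. The two pairs may nevertheless have different hidden histories, and link formation may depend on those histories. Cotta et al. [1] handle this by assuming that the mechanisms ignore such differences. But their model also shuffles the node identifiers before the graph is observed, and we show that the shuffle alone suffices.

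Two harder questions remain. The outcome of a recommendation reveals part of the hidden history, which can break the symmetry. Moreover, most graphs have no symmetry to begin with.

**Task setup.** We observe a graph with adjacency $A=a$ at time $t_0$. We then *probe* a sequence $s$ of $M$ node pairs, forcing the generating process to decide on each pair, and record the outcomes $T_s$. Let $Y_e$ be the outcome we would have seen had the first probe been in the pair $e$. We study the interventional law $P(Y_e\mid A=a)$ and the counterfactual law $P(Y_e\mid T_s,A=a)$.

**Contributions.** Our starting point is the main theorem of [1] (Theorem 2 there). It assumes time gap ignorability, time exchangeability, non-link ignorability, identifier exchangeability, and independence of the probe's noise from earlier noise. It concludes that outcomes in an orbit follow a causal DAG with one latent orbit variable and possibly dependent noises. If those noises are also identically distributed, it concludes that the interventional law is constant on the orbit. We remove these hypotheses, strengthen the conclusion to a characterization, and extend it quantitatively to counterfactuals and to pairs in different orbits.

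### A Family of Lifting Questions

**Challenges.** Three obstacles limit the use of the theorem in [1].

1. Its hypotheses concern unobserved mechanisms. They exclude users who react to the unrecorded order of past events or to earlier rejected offers.
2. It does not answer counterfactual queries by itself. For these, [1] further assumes i.i.d. noise and non-interfering probes.
3. It compares no two pairs when the automorphism group is trivial.

**Outline of contributions.**

- **A.** Both conclusions of the theorem hold in every model, and the invariance holds jointly for all probe sequences under arbitrary interference. Every invariant law occurs (Theorem 1).
- **B.** We find the exact worst-case error of counterfactual lifting for every graph and probe sequence (Theorem 2). We also bound the distance to the i.i.d. model, with an asymptotically exact constant for binary outcomes (Theorem 3).
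- **C.** We find the exact worst-case error of lifting between pairs in different orbits (Theorem 4), and bound it for locally isomorphic pairs (Theorem 5).

## 2 Existing Literature on Symmetry and Causal Prediction

**Symmetries in causal models.** Lifting originates in probabilistic inference [3]. Its causal form and the model used here are from [1]. Relational SCMs [4] share mechanisms among objects of one type, and Rabel and Runge [5] identify queries from group actions that leave mechanisms invariant. These works postulate symmetric mechanisms, whereas ours are arbitrary. The observation that random relabeling creates invariance is standard in exchangeability theory [6], and Theorem 1(i) is a short application of it.

**De Finetti theorems and quasirandom actions.** Diaconis and Freedman [7] approximate finite exchangeable sequences by mixtures of i.i.d. ones. Exact de Finetti theorems are known for some smaller infinite permutation groups; see [8]. We need arbitrary finite groups. Our tool is the eigenvalue multiplicity argument used by Gowers [9] and by Babai, Nikolov and Pyber [10], which Gill [11] extended to transitive actions. The parameter $D$ below is the real analogue of Gill's, and the bound involving $q^M-1$ in Theorem 2 is a close relative of his convolution inequality.

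**Local approximations.** Existing justifications of neighborhood-based predictors assume that influence decays with distance [12, 13], that outcomes are continuous in the local topology [14], or that the graph is amenable [15]. We bound only the total influence, wherever it is located, and allow every graph. The proofs borrow balls of random radius from graph decomposition [16], towers from Rokhlin's lemma [17], and McShane's extension formula [18].

## 3 Causal Lifting in Every Graph SCM

### 3.1 The universal family and its responses

We recall the family $\mathbb C$ of structural causal models (SCMs) from [1]. Entries lie in a finite set $\mathbb A$ with at least two elements, and $\mathbf 0$ denotes a non-link. At each time $t$, one mechanism selects a pair $\mathcal E^{(t)}$ of hidden identifiers, containing at most one new node. Another writes a value on that pair. Both are arbitrary measurable functions of the entire past and of noise. The noise of the second may depend on its earlier noise and on the selected pair.

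At time $t_0$ there are $n$ nodes. The latest values form a matrix $\tilde A$, with $\mathbf 0$ on unvisited pairs. We observe $A=\Pi\cdot\tilde A$, where $\Pi$ is uniform on the symmetric group $\mathbb S_n$ and is otherwise independent of the process.

A probe in the observed pair $e$ acts on the two nodes bearing those names, so it sets $\mathcal E^{(t)}=\Pi^{-1}e$. To compare different probes, we represent all noise as a function of its parents and one exogenous variable $\omega$. Any such representation is allowed. Fix probe times $t_0<t_1<\dots<t_M$.

**Definition 1 (Response table).** For $m\le M$, let $Y(s_1,\dots,s_m)$ be the outcome at time $t_m$ when the pairs $s_1,\dots,s_m$ are probed at times $t_1,\dots,t_m$. The *response table* $Y$ is the collection of all these variables. We write
$$Y_e=Y(e),\qquad T_s=\big(Y(s_1,\dots,s_m)\big)_{m=1}^M .$$
The model is *non-interfering* if $Y(s_1,\dots,s_m)=Y_{s_m}$ always.

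Permutations act on tables by $(\gamma\cdot Y)(s)=Y(\gamma^{-1}s)$. Let $\Gamma=\mathrm{Aut}(a)$, and let $H_s\le\Gamma$ be the subgroup fixing every pair in $s$. For an orbit $O$ of pairs, let $W_O$ be the empirical distribution of $(Y_e)_{e\in O}$.

### 3.2 Automorphism invariance is the only constraint

**Theorem 1 (Lifting without assumptions).** *Take any SCM in $\mathbb C$ with $P(A=a)>0$, and condition on $A=a$.*

*i. For every $\gamma\in\Gamma$, the tables $\gamma\cdot Y$ and $Y$ have the same law. In particular,*
$$P(Y_{\gamma e})=P(Y_e)\quad(\gamma\in\Gamma),\qquad P(Y_{\gamma e}\mid T_s)=P(Y_e\mid T_s)\quad(\gamma\in H_s).$$

*ii. For every orbit $O$ there are a function $h$ and identically distributed noises $(U_e)_{e\in O}$, jointly independent of $W_O$, such that*
$$\big(W_O,(Y_e)_{e\in O}\big)\overset{d}{=}\big(W_O,(h(W_O,U_e))_{e\in O}\big).$$

*iii. Conversely, for every graph $a$, every $\Gamma$-invariant law on response tables is the law of $Y$ given $A=a$ in some SCM in $\mathbb C$, at a suitable observation time.*

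Part (ii) is the causal DAG of [1, Theorem 2(i)], and the first displayed identity is [1, Theorem 2(ii)]. The mechanisms may now use hidden identifiers, the order of events, rejected links, and everything that happens after $t_0$. Part (iii) reduces worst-case questions about SCMs to questions about invariant laws, which we study next.

## 4 Counterfactual Lifting for Link Prediction

All probabilities in this section are conditional on $A=a$. After probing, Theorem 1 guarantees exact lifting only under $H_s$, which may be trivial. A structural embedding of $a$ still makes a single prediction on each $\Gamma$-orbit. We now measure the resulting error.

### 4.1 Representation dimensions determine the error

Fix an orbit $O$ with $|O|\ge2$ and a score $\eta:\mathbb A\to\mathbb R$. The variance $\tau^2=\mathrm{Var}\,\eta(Y_e)$ is the same for all $e\in O$.

**Definition 2 (Lifting error).** Put $\hat X_e=\mathbb E[\eta(Y_e)\mid T_s]$. The *lifting error* is
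$$\mathrm{err}(s)=\mathbb E\Big[\min_{c\in\mathbb R}\frac1{|O|}\sum_{e\in O}(\hat X_e-c)^2\Big].$$

Thus $\mathrm{err}(s)$ is the least mean squared error of a counterfactual prediction that is constant on $O$. Decompose the space of mean-zero real functions on $O$ into orthogonal irreducible $\Gamma$-invariant subspaces $V_j$. Define
$$d_j=\dim V_j,\qquad h_j(s)=\dim\{b\in V_j: b\text{ is fixed by }H_s\},\qquad D=D_O=\min_j d_j .$$

**Theorem 2 (Worst-case error of counterfactual lifting).** *The following hold for every graph $a$ and orbit $O$ as above.*

*i. If probe outcomes take at most $q$ values, then for every SCM and every sequence $s$ of $M$ probes,*
$$\mathrm{err}(s)\le\tau^2\max_j\frac{\min\{h_j(s),\,q^M-1\}}{d_j}.$$

*ii. For every $s$, the maximum of $\mathrm{err}(s)/\tau^2$ over finite domains, SCMs and scores with $\tau>0$ equals $\max_j h_j(s)/d_j$.*

*iii. Let outcomes be binary with scores $\pm1$, and draw the probes independently and uniformly from $O$. Then*
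$$\frac4{\pi^2}\cdot\frac{M}{M+D-1}\ \le\ \sup_{\text{SCMs}}\mathbb E_s\,\mathrm{err}(s)\ \le\ \frac{2^M-1}{D}.$$

*The lower bounds are achieved by non-interfering models.*

For one binary probe, the worst-case error is therefore between $4/(\pi^2D)$ and $1/D$ on every graph. A large orbit is not enough: a directed cycle has $D\le2$ at every length. For many probes, both growth rates in (iii) occur.

**Proposition 1 (Linear and exponential growth).** *Let outcomes be binary with scores $\pm1$.*

*i. If the undirected graph underlying $a$ is a forest, then $\mathrm{err}(s)\le16M/(D+1)$ for every SCM and every $s$.*

*ii. For every $p\ge2$ there are a graph, an orbit with $D=2^p-2$ and a non-interfering SCM in which, for each $M\le p$, some sequence has $\mathrm{err}(s)=(2^M-1)D/(D+1)^2$.*

### 4.2 Independent noise holds approximately

The estimators of [1] treat outcomes as independent given the orbit variables. We can replace this assumption with an error bound.

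Let $\mu$ be a $\Gamma$-invariant probe policy and $W=(W_O)_O$. Draw $e_1,\dots,e_k$ independently from $\mu$. Let $\mathsf P_k$ be the joint law of $W$, these pairs, and $Y_{e_1},\dots,Y_{e_k}$. Let $\mathsf Q_k$ have the same law for $W$ and the pairs, but draw the outcomes independently, each from the distribution $W_O$ of its own orbit. Set $D_O=\infty$ when $|O|=1$.

**Theorem 3 (A de Finetti theorem for orbits).** *For every SCM whose outcomes take at most $q$ values,*
$$\chi^2(\mathsf P_k\,\|\,\mathsf Q_k)\le\big(q^k-1-k(q-1)\big)\sum_O\frac{\mu(O)}{D_O}.$$
*For $q=2$ and $\mu$ uniform on the orbit of Proposition 1(ii), some SCM has $\chi^2(\mathsf P_k\|\mathsf Q_k)\ge(2^k-1-k)/(D+1)$ for every $k$.*

**Corollary 1 (Estimation without i.i.d. noise).** *Consider a non-interfering SCM.*

*i. Draw $M$ probes and one query independently from $\mu$. The posterior predictive law computed under $\mathsf Q_{M+1}$ is within expected total variation distance $\chi^2(\mathsf P_{M+1}\|\mathsf Q_{M+1})^{1/2}$ of the true counterfactual law.*

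*ii. Draw $M$ probes independently and uniformly from $O$. The average observed score estimates $\hat X_e$ with mean squared error, averaged over $e\in O$, at most $\tau^2/M+\mathbb E_s\,\mathrm{err}(s)$.*

Part (i) is the Bayes formula of [1, Corollary 2], with the law of $W$ as prior. Part (ii) requires no knowledge of the model. On a forest with binary outcomes, its error is at most $1/M+16M/(D+1)$.

## 5 Interventional Lifting on Asymmetric Graphs

By Theorem 1(iii), pairs in different orbits can have unrelated outcome laws. Any comparison between them must involve some parameter of the model. We show that one number suffices.

### 5.1 Approximate automorphisms determine the error

Let $p(b,e)$ be the law of $Y_e$ given $A=b$. A *link* of $a$ is a pair $x$ with $a_x\ne\mathbf 0$, including diagonal pairs that store node attributes. For a set $S$ of links, $a-S$ is obtained by setting those entries to $\mathbf 0$.

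**Definition 3 (Sensitivity).** An SCM has *sensitivity at most $L$* at $(a,e)$ if every $a-S$ has positive probability and there are nonnegative weights $w$ on the links, of total mass at most $L$, such that
$$d_{\rm TV}\big(p(a,e),p(a-S,e)\big)\le w(S)\qquad\text{for all }S.$$

The weights are unknown and may sit arbitrarily far from $e$. Every model with full support has finite sensitivity.

For example, suppose the outcome is computed, without using identifiers, from a fresh random walk started at $e$. The walk follows uniformly chosen outgoing links and may also jump to uniformly chosen nodes. The walks on $a$ and $a-S$ can be coupled until the former uses a link in $S$. Under full support, the sensitivity is thus at most the expected number of links used, whatever the degrees.

**Definition 4 (Lifting distance).** A permutation $\sigma$ *breaks* the links in $\mathrm{Br}(\sigma)=\{x: a_x\ne\mathbf 0,\ a_{\sigma x}\ne a_x\}$. The *cost* of a random permutation is
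$$\max_xP\big(x\in\mathrm{Br}(\sigma)\big)+\max_xP\big(x\in\mathrm{Br}(\sigma^{-1})\big).$$
For pairs $e,f$ that are both diagonal or both off-diagonal, $\delta(e,f)$ is the least cost of a random permutation that always maps $e$ to $f$.

We have $\delta(e,f)=0$ exactly when $e$ and $f$ share an orbit.

**Theorem 4 (Worst-case error of lifting across orbits).** *For all $a,e,f$ as above and all $L\ge0$, the maximum of $d_{\rm TV}(p(a,e),p(a,f))$ over SCMs with sensitivity at most $L$ at $(a,e)$ and $(a,f)$ equals*
$$\min\{1,\ L\,\delta(e,f)\}.$$

### 5.2 Local isomorphisms suffice for lifting

Let $B_r(e)$ be the set of nodes within distance $r$ of an endpoint of $e$, ignoring link directions. An *$r$-isomorphism* from $e$ to $f$ is a bijection $B_r(e)\to B_r(f)$ that maps $e$ to $f$ and preserves all entries of $a$ within the ball.

**Theorem 5 (Local lifting).** *There is an absolute constant $C$ such that, for every graph and every integer $r\ge2$, an $r$-isomorphism from $e$ to $f$ implies*
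$$\delta(e,f)\le\frac{C\log^2r}{r}.$$
*If $B_r(e)$ and $B_r(f)$ are also disjoint, then $\delta(e,f)\le4/(r+1)$. For every $r$ there is such a disjoint example with $\delta(e,f)\ge1/(r+1)$.*

Disjoint neighborhoods can simply be exchanged. When they overlap, this does not define a permutation. The proof then follows the iterates of the local isomorphism and closes them into a tower whose boundary is unlikely to meet any given link.

**Theorem 5 in practice.** Suppose the sensitivity is at most $L$ at every pair of the observed graph. Then some function of the isomorphism type of the $r$-hop neighborhood predicts every pair's outcome law to within $CL\log^2r/r$: take the law of one representative of each type. This bounds the bias of most-expressive embeddings of enclosing subgraphs, the input used by SEAL [12], independently of the size and degrees of the graph. A directed path, for instance, has no nontrivial automorphism, yet the theorem compares all its links that lie far from the ends.

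## 6 Conclusions

Interventional lifting along orbits follows from the way the graph is observed and needs no condition on how it was generated. Its counterfactual version has an error determined by the representations of the automorphism group. Across orbits, the error is determined by sensitivity and by approximate automorphisms, which exist whenever two pairs look alike locally.

## A Notation and Background

**Graph notation.** Pairs are ordered, and $(\gamma\cdot a)_{\gamma x}=a_x$. Our constructions use the directed version of $\mathbb C$. Theorem 1(i, ii) and all upper bounds hold for the undirected version with the same proofs, if the two directions of a link are deleted together.

**Functions on an orbit.** We use the inner product $\langle b,b'\rangle=|O|^{-1}\sum_{e\in O}b(e)b'(e)$ and the action $(\gamma b)(e)=b(\gamma^{-1}e)$. Write $V=\bigoplus_jV_j$ for the mean-zero functions. The next lemma is the standard multiplicity argument [9, 10, 11].

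**Lemma 1.** *Let $Z$ be a bounded random vector in $V$ with $\Gamma$-invariant law and components $Z_j\in V_j$. Then $\mathbb EZ=0$, and*
$$\mathbb E\langle Z_j,b\rangle^2=\frac{\mathbb E\|Z_j\|^2}{d_j}\|b\|^2\quad(b\in V_j),\qquad \mathbb E\langle Z,b\rangle^2\le\frac{\mathbb E\|Z\|^2}{D}\|b\|^2\quad(b\in V).$$

*Proof.* The function $\mathbb EZ$ is invariant, hence constant, hence zero. The second-moment operators of $Z_j$ and $Z$ are symmetric and positive semidefinite, and they commute with $\Gamma$. Their eigenspaces are therefore invariant. The first operator is scalar by irreducibility. Every eigenvalue of the second has multiplicity at least $D$. Taking traces gives both claims. ∎

## B Causal Lifting in Every Graph SCM

### B.1 Proof of Theorem 1

**i.** Let $\tilde Y$ be the response table indexed by hidden pairs. Both $\tilde A$ and $\tilde Y$ are functions of $\omega$, and $(A,Y)=\Pi\cdot(\tilde A,\tilde Y)$. Given $\omega$, the permutations $\Pi$ and $\gamma\Pi$ are both uniform. Hence, for every graph $b$ on $n$ nodes, every table $y$ and every $\gamma\in\mathbb S_n$,
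$$P(A=b,\ Y=y)=P(A=\gamma\cdot b,\ Y=\gamma\cdot y).\tag{1}$$
Taking $b=a$ and $\gamma\in\Gamma$ proves invariance. The two identities follow because $(\gamma\cdot Y)_{\gamma e}=Y_e$, and because $\gamma\cdot Y$ and $Y$ give the same $T_s$ when $\gamma\in H_s$.

**ii.** Since $\Gamma$ does not change $W_O$, the law of $(Y_e)_{e\in O}$ given $W_O=w$ is invariant. Write it as the law of $G(w,\xi)\in\mathbb A^O$, with $\xi$ uniform on $[0,1]$. Let $g$ be uniform on $\Gamma$, with $g,\xi,W_O$ independent. Set
$$U_e=(\xi,g^{-1}e),\qquad h(w,(\xi,x))=G(w,\xi)_x.$$
Each $g^{-1}e$ is uniform on $O$, so the $U_e$ are identically distributed. The vector $(h(w,U_e))_e=g\cdot G(w,\xi)$ has the required conditional law.

**iii.** Let the process visit $(1,1),(2,2),\dots,(n,n)$ and then the remaining pairs, writing the entries of $a$. Observe at $t_0=n^2$. At time $t_0+1$, let the noise draw a table $R$ from the given law, and let all later noises copy it. At time $t_m$, the mechanism outputs $R(\mathcal E^{(t_1)},\dots,\mathcal E^{(t_m)})$. Its other values are immaterial.

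Then $A=\Pi\cdot a$ and $Y=\Pi\cdot R$. Given $A=a$, the permutation $\Pi$ lies in $\Gamma$ and is independent of $R$. Thus $Y$ has the law of $R$. ∎

## C Counterfactual Lifting for Link Prediction

By Theorem 1(iii), we may specify an SCM by giving an invariant law. In the binary examples, pairs outside $O$ have a fixed outcome and probes do not interfere.

### C.1 Proof of Theorem 2

**i.** Let $X_e=\eta(Y_e)$, let $Z$ be the projection of $X$ onto $V$, and put $\lambda_j=\mathbb E\|Z_j\|^2/d_j$. Then
$$\sum_jd_j\lambda_j=\mathbb E\|Z\|^2\le\tau^2,\qquad \mathrm{err}(s)=\sum_j\mathbb E\big\|\mathbb E[Z_j\mid T_s]\big\|^2 .$$
We bound the $j$th term of the last sum in two ways.

Let $P_j$ project $V_j$ onto its $H_s$-fixed vectors. By Theorem 1(i), $\hat X$ is fixed by $H_s$, and so are its components. Thus $\mathbb E[Z_j\mid T_s]=\mathbb E[P_jZ_j\mid T_s]$. By Jensen's inequality and Lemma 1, the term is at most $\mathbb E\|P_jZ_j\|^2=h_j(s)\lambda_j$.

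Next, take an orthonormal basis $(\zeta_l)$ of the mean-zero functions of $T_s$. It has at most $q^M-1$ elements. Since $\mathbb EZ_j=0$, the term equals $\sum_l\|b_l\|^2$, where $b_l=\mathbb E[\zeta_lZ_j]$. Cauchy–Schwarz and Lemma 1 give
$$\|b_l\|^2=\mathbb E\big[\zeta_l\langle Z_j,b_l\rangle\big]\le\sqrt{\lambda_j}\,\|b_l\| .$$
So the term is at most $(q^M-1)\lambda_j$. Summing the smaller bound over $j$ proves (i).

**ii.** The upper bound follows from (i). For equality, add one symbol to $\mathbb A$ for each pair. With $g$ uniform on $\Gamma$, set $Y(s_1,\dots,s_m)=g^{-1}s_m$. This law is invariant. Choose a unit vector $b\in V_j$ and let $\eta=b$ on $O$. Then $X=gb$ and $\tau^2=1$.

Observing $T_s=g^{-1}s$ reveals exactly the coset $H_sg$. Averaging over this coset gives $\hat X=P_j(gb)$. Lemma 1 yields $\mathrm{err}(s)=h_j(s)/d_j$.

**iii.** The upper bound follows from (i). Take an orthonormal basis $b_1,\dots,b_D$ of some $V_j$ of dimension $D$, and set
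$$v_e=D^{-1/2}\big(b_1(e),\dots,b_D(e)\big),\qquad c(e,f)=v_e\cdot v_f .$$
The function $Dc$ is the kernel of the projection onto $V_j$. Hence $c$ is invariant, and
$$c(e,e)=1,\qquad c(e,\cdot)\in V,\qquad\langle c(e,\cdot),c(f,\cdot)\rangle=c(e,f)/D .$$
Let $X_e=\mathrm{sign}(\xi\cdot v_e)$ for a standard Gaussian vector $\xi\in\mathbb R^D$. This law is invariant because $c$ is. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$ [19]. Thus $\mathbb E[X_eX_f]=\frac2\pi\arcsin c(e,f)$, which gives
$$\tfrac2\pi\,c(e,f)^2\le c(e,f)\,\mathbb E[X_eX_f]\le c(e,f)^2 .$$
The function $\psi=\sum_mX_{s_m}c(s_m,\cdot)$ lies in $V$ and is determined by $(s,T_s)$. Averaging also over $s$, we obtain
$$\mathbb E\langle\hat X,\psi\rangle=\mathbb E\langle X,\psi\rangle\ge\frac{2M}{\pi D},\qquad \mathbb E\|\psi\|^2\le\frac1D\sum_{m,m'}\mathbb E\,c(s_m,s_{m'})^2=\frac{M(M+D-1)}{D^2}.$$
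Since $\psi$ has mean zero on $O$, Cauchy–Schwarz gives $(\mathbb E\langle\hat X,\psi\rangle)^2\le\mathbb E_s\,\mathrm{err}(s)\cdot\mathbb E\|\psi\|^2$. The lower bound follows. ∎

### C.2 Proof of Proposition 1

**i.** Root each tree at its center, inserting an auxiliary node if the center is an edge. Join the roots to one further auxiliary node. Then $\Gamma$ acts on the resulting rooted tree.

A *branch* consists of a node not fixed by $\Gamma$ whose parent is fixed, together with its descendants. The branches partition the nodes that are not fixed. Call a $\Gamma$-orbit of branches a *family*. Its members hang from the same parent. We can therefore permute each family arbitrarily, mapping each branch by the restriction of some element of $\Gamma$, and obtain an automorphism. If a family consists of the two sides of a central edge, that edge has the same value in both directions, so it too is preserved.

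Suppose the first endpoints of the pairs in $O$ lie in a family of $k\ge2$ branches. The map from $O$ to this family is equivariant and has fibers of equal size. Pulling back mean-zero functions gives an invariant subspace of $V$ of dimension $k-1$, so $k\ge D+1$. The same applies to second endpoints.

At most $2M$ branches contain a probed node. Let $O'\subseteq O$ consist of the pairs with no endpoint in such a branch. Then $|O\setminus O'|/|O|\le4M/(D+1)$.

Given $e,f\in O'$, choose $\gamma\in\Gamma$ with $\gamma e=f$. Apply $\gamma$ on the branches containing the endpoints of $e$. Complete this to a permutation of the unprobed branches within each family, and fix everything else. The result lies in $H_s$ and maps $e$ to $f$. So $\hat X$ is constant on $O'$. Since $|\hat X_e|\le1$, we get $\mathrm{err}(s)\le4|O\setminus O'|/|O|$, as required.

**ii.** Take as nodes the nonzero vectors of $\mathbb F_2^p$, the triples $\{x,y,x+y\}$ of distinct nonzero vectors, and an isolated node $o$. Put a directed link from each vector to each triple containing it. A permutation of the vectors preserves the triples exactly when it is linear, so $\Gamma=\mathrm{GL}_p(2)$. This group is 2-transitive on $O=\{(o,x):x\in\mathbb F_2^p\setminus\{0\}\}$. Hence $V$ is irreducible and $D=|O|-1=2^p-2$.

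Let $X_{(o,x)}=(-1)^{\theta\cdot x}$ with $\theta$ uniform on $\mathbb F_2^p$, and probe $M$ linearly independent vectors. Then $\hat X=X$ on the $2^M-1$ nonzero vectors in their span, and $\hat X=0$ elsewhere. Distinct coordinates of $X$ are uncorrelated, so
$$\mathrm{err}(s)=\frac{2^M-1}{D+1}-\frac{2^M-1}{(D+1)^2}=\frac{(2^M-1)D}{(D+1)^2}.\qquad∎$$

### C.3 Proof of Theorem 3

Condition on $W$. The law of $(Y_e)_e$ is then a mixture of laws of $g\cdot y$, where $g$ is uniform on $\Gamma$ and $y$ is a fixed array with empirical distributions $W$. All these components have the same $\mathsf Q_k$. By convexity of $\chi^2$, it suffices to treat one of them.

For each $O$, complete the constant $1$ to an orthonormal basis of $L^2(W_O)$ with at most $q-1$ functions $\zeta_{O,l}$. On the support of $W_O$,
$$\frac{\mathbf 1\{\alpha=\beta\}}{W_O(\alpha)}=1+\sum_l\zeta_{O,l}(\alpha)\zeta_{O,l}(\beta).$$
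The functions $b_{O,l}(e)=\zeta_{O,l}(y_e)$ are mean-zero unit vectors on $O$. Expanding the squared likelihood ratio with an independent copy $g'$ of $g$ gives
$$1+\chi^2=\mathbb E_{g,g'}\left[\Big(\mathbb E_{e\sim\mu}\frac{\mathbf 1\{(g\cdot y)_e=(g'\cdot y)_e\}}{W_{O(e)}((g\cdot y)_e)}\Big)^{k}\right]=\mathbb E_g(1+\kappa_g)^k,$$
where $O(e)$ is the orbit of $e$ and
$$\kappa_g=\sum_O\mu(O)\sum_l\langle gb_{O,l},b_{O,l}\rangle .$$
Clearly $|\kappa_g|\le q-1$. Put $\varepsilon=\sum_O\mu(O)/D_O$. Lemma 1 and Cauchy–Schwarz give $\mathbb E\kappa_g=0$ and $\mathbb E\kappa_g^2\le(q-1)^2\varepsilon$. Therefore
$$\chi^2=\sum_{m=2}^k\binom km\mathbb E\kappa_g^m\le\varepsilon\sum_{m=2}^k\binom km(q-1)^m=\varepsilon\big(q^k-1-k(q-1)\big).$$

For the lower bound, use the example in Proposition 1(ii) with $\theta$ uniform on the *nonzero* vectors. Its law consists of a single component. We have $\kappa_g=1$ with probability $1/(D+1)$. Otherwise $\kappa_g$ takes one common value, by 2-transitivity, and this value is $-1/D$ because $\mathbb E\kappa_g=0$. Bernoulli's inequality gives
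$$\chi^2=\frac{2^k+D(1-1/D)^k}{D+1}-1\ge\frac{2^k-1-k}{D+1}.\qquad∎$$

### C.4 Proof of Corollary 1

**i.** Under non-interference, the probes and the query follow $\mathsf P_{M+1}$. Marginalize out $W$, and consider the hybrid law that draws the pairs and observed outcomes from $\mathsf P_{M+1}$ and then predicts using $\mathsf Q_{M+1}$. Its distance from the true joint law is the expected error in the statement. By the triangle inequality, this is at most $2d_{\rm TV}(\mathsf P_{M+1},\mathsf Q_{M+1})\le\sqrt{\chi^2}$.

**ii.** Let $\beta$ be the average observed score and $\bar X$ the average of $X$ over $O$. Given $X$, the scores are i.i.d. with mean $\bar X$, so $\mathbb E(\beta-\bar X)^2\le\tau^2/M$. Splitting $\hat X$ into its constant and mean-zero parts gives
$$\mathbb E\|\beta-\hat X\|^2=\mathbb E\Big[\big(\mathbb E[\beta-\bar X\mid s,T_s]\big)^2\Big]+\mathbb E_s\,\mathrm{err}(s).$$
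Jensen's inequality completes the proof. ∎

## D Interventional Lifting on Asymmetric Graphs

### D.1 Proof of Theorem 4

**Upper bound.** Let $w,w'$ be the weights at $e,f$, and let $\sigma e=f$. The definition of broken links gives
$$\sigma\cdot\big(a-\mathrm{Br}(\sigma)\big)=a-\mathrm{Br}(\sigma^{-1}).$$
By (1), $p(a-\mathrm{Br}(\sigma),e)=p(a-\mathrm{Br}(\sigma^{-1}),f)$. The triangle inequality yields
$$d_{\rm TV}\big(p(a,e),p(a,f)\big)\le w(\mathrm{Br}(\sigma))+w'(\mathrm{Br}(\sigma^{-1})).$$
Averaging over an optimal random $\sigma$ bounds the right side by $L\delta(e,f)$.

**Attainment.** Put $c=\min\{1,L\delta(e,f)\}$. If $a$ has no links, take $w=w'=0$. Otherwise, apply the minimax theorem to the bilinear game in which one player chooses a random $\sigma$ with $\sigma e=f$ and the other chooses two weight vectors of mass $L$. In both cases we obtain $w,w'$ with
$$w(\mathrm{Br}(\sigma))+w'(\mathrm{Br}(\sigma^{-1}))\ge c\qquad\text{whenever }\sigma e=f.\tag{2}$$
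For a graph $b$ on $n$ nodes and a pair $x$, define
$$G(b,x)=\min\Big(\{c\}\cup\{w(S):(a-S,e)\cong(b,x)\}\Big).$$
This function is invariant under relabeling. It satisfies $G(a,e)=0$ and $0\le G(a-S,e)\le w(S)$.

Suppose $\sigma$ is an isomorphism from $(a-S,e)$ to $(a-S',f)$. Then $\mathrm{Br}(\sigma)\subseteq S$ and $\mathrm{Br}(\sigma^{-1})\subseteq S'$, so (2) gives $w(S)\ge c-w'(S')$. Consequently
$$G(a,f)=c,\qquad c-w'(S')\le G(a-S',f)\le c .$$

Now take the SCM that writes independent uniform values on all $n^2$ pairs. It answers a probe in the hidden pair $x$ with a fixed nonzero symbol with probability $G(\tilde A,x)$, and with $\mathbf 0$ otherwise. It has full support, and $p(b,x)$ is Bernoulli with parameter $G(b,x)$. The inequalities above show that both sensitivities are at most $L$ and that the two laws are at distance $c$. ∎

### D.2 Proof of Theorem 5

We define balls around any set of nodes, and $r$-isomorphisms between single nodes, in the same way as for pairs. Radii may be real. A link *crosses* a set if exactly one of its endpoints lies in it. We use three facts.

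**(a) Restriction.** Let $\varphi$ be an $r$-isomorphism with root $z$, a node or a pair. If $\mathrm{dist}(u,z)+t\le r$, then $\varphi$ restricts to a $t$-isomorphism from $u$ to $\varphi u$, which preserves distances to the root. Indeed, $\varphi$ and its inverse map paths to paths, so $\mathrm{dist}(\varphi u,\varphi z)=\mathrm{dist}(u,z)$. All paths of length at most $t$ from $u$ or $\varphi u$ therefore stay in the respective balls.

**(b) Random radii.** If $R$ is uniform on $\rho+1$ consecutive integers and $Z$ is a fixed set, a given link crosses $B_R(Z)$ with probability at most $1/(\rho+1)$. This holds because the distances from its endpoints to $Z$ differ by at most one.

**(c) Composition.** Cost is subadditive under composition of independent random permutations. A link $x$ broken by $\sigma'\sigma$ is either broken by $\sigma$, or mapped by $\sigma$ to a link broken by $\sigma'$. The same applies to the inverse.

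Suppose $\varphi$ is an $r$-isomorphism between nodes $z,z'$, and $\rho\ge1$ is an integer with $2\rho\le r$ and $\mathrm{dist}(z,z')>4\rho$. The *swap at scale $\rho$* draws $R$ uniformly from $\{\rho,\dots,2\rho\}$ and exchanges $B_R(z)$ with $B_R(z')$ through $\varphi$. It breaks only links that cross one of these balls. By (b), its cost is at most $4/\rho$. The main step is to remove the condition on the distance.

**Lemma 2 (Tower lemma).** *Let $\varphi$ be an $r$-isomorphism between nodes $z,z'$, and let $\rho\ge1$ be an integer with $16\rho\log_2(4\rho)\le r$. There is a random permutation of cost at most $6/\rho$ that agrees with $\varphi$ on $B_\rho(z)$ and fixes every node outside $B_r(z)\cup B_r(z')$.*

*Proof.* If $\mathrm{dist}(z,z')>4\rho$, use the swap. Otherwise put
$$z_k=\varphi^kz,\qquad\ell_k=\mathrm{dist}(z,z_k),\qquad m_N=\max_{0\le k\le N}\ell_k,$$
with $m_N=\infty$ if one of these iterates is undefined. If $m_N\le r/2$, repeated use of (a) shows that $\varphi^j$ is an $(r/2)$-isomorphism from $z$ to $z_j$ for every $j\le N$. In that case the iterates up to $z_{2N}$ exist, and
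$$\mathrm{dist}(z_j,z_{j+k})=\ell_k\quad(0\le j,k\le N),\qquad m_{2N}\le2m_N.\tag{3}$$

*Choosing the height.* Examine $N=1,2,4,\dots$ in turn. Stop as soon as $N\ge\rho$ or
$$\ell_k>4\rho\qquad\text{for all }N\le k\le2N.\tag{4}$$
We claim that $m_N\le4\rho\log_2(2N)$ at every value reached. This holds for $N=1$. Suppose it holds at $N$. Every value reached is less than $2\rho$, so $m_N\le r/4$. Hence $m_{2N}\le r/2$, and (3) also applies with $2N$ in place of $N$.

If we do not stop, some $k\in[N,2N]$ has $\ell_k\le4\rho$. Every $j\in[N,2N]$ then satisfies
$$\ell_j\le\ell_k+\ell_{|j-k|}\le4\rho+m_N,$$
which proves the claim at $2N$.

Fix the final $N$, for which $m_{2N}\le r/2$. Draw $R$ uniformly from $\{\rho,\dots,2\rho\}$ and write $C_j=B_R(z_j)$. For $0\le j\le2N$ these balls lie in $B_r(z)$, and $\varphi C_j=C_{j+1}$ for $j<2N$.

*Case 1: (4) holds.* By (3), $C_j\cap C_i=\emptyset$ whenever $0\le j$ and $j+N\le i\le2N$. Put $K_j=C_j\cup\dots\cup C_{2N}$. For $0\le j\le N$, the disjoint sets $F_j=K_j\setminus K_{j+1}$ satisfy
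$$F_j=C_j\setminus(C_{j+1}\cup\dots\cup C_{j+N}).$$
Hence $\varphi F_j=F_{j+1}$ for $j<N$. Define a permutation by
$$\sigma=\begin{cases}\varphi&\text{on }F_0\cup\dots\cup F_{N-1}=K_0\setminus K_N,\\ \varphi^{-N}&\text{on }F_N,\\ \mathrm{id}&\text{elsewhere.}\end{cases}$$
It agrees with $\varphi$ on $B_\rho(z)\subseteq C_0\subseteq K_0\setminus K_N$.

Each of the three maps preserves entries within its own domain. A link broken by $\sigma$ must therefore cross $K_0$, $K_N$ or $K_{N+1}$. Likewise, a link broken by $\sigma^{-1}$ must cross $K_0$, $K_1$ or $K_{N+1}$. Each $K_j$ is the ball of radius $R$ around a fixed set, so (b) bounds the cost by $6/\rho$.

*Case 2: $N\ge\rho$.* For $j\le N$ we have $z\in B_{r/2}(z_j)$. Thus $z_{-j}=\varphi^{-j}z$ exists and lies at distance $\ell_j$ from $z$. The balls $C_j$ and the identity $\varphi C_j=C_{j+1}$ extend to $j\ge-N$, still inside $B_r(z)$.

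Draw $I,J$ uniformly from $\{0,\dots,N\}$, with $I,J,R$ independent, and put $U=C_{-I}\cup\dots\cup C_J$. Let $\sigma$ equal $\varphi$ on $U$, any bijection $\varphi U\setminus U\to U\setminus\varphi U$ on the former set, and the identity elsewhere. This is a permutation, and $U\supseteq B_\rho(z)$.

A link broken by $\sigma$ crosses $U$ or has an endpoint in $\varphi U\setminus U=C_{J+1}\setminus U$. For fixed $I,R$, the latter sets are disjoint as $J$ varies. A given link is thus broken with probability at most
$$\frac1{\rho+1}+\frac2{N+1}\le\frac3\rho .$$
A link broken by $\sigma^{-1}$ crosses $\varphi U$ or has an endpoint in $C_{-I}\setminus\varphi U$. These sets are disjoint as $I$ varies, so the same bound holds. ∎

**The general bound.** Let $\varphi$ be an $r$-isomorphism from $e=(i,j)$ to $f=(i',j')$. Write $\rho(x)=\Theta(x/\log x)$ for the largest integer permitted by Lemma 2 at radius $x$. Put $t=\lfloor\rho(r)/5\rfloor$, so that $\rho(t)=\Theta(r/\log^2r)$. Since $\delta\le2$, we may assume that $r$ is large enough for $\rho(t)\ge1$.

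If $\mathrm{dist}(i,j)\le\rho(r)$, apply Lemma 2 at $i$. The resulting permutation agrees with $\varphi$ at both endpoints, so $\delta(e,f)\le6/\rho(r)$.

Otherwise $\mathrm{dist}(i,j)>5t$, and $\mathrm{dist}(i',j')>5t$ by (a). There are two cases.

- *Suppose $\mathrm{dist}(j,i')>t$.* Lemma 2 at radius $t$ moves $i$ to $i'$ while fixing $j$. A second application moves $j$ to $j'$ while fixing $i'$.
- *Suppose $\mathrm{dist}(j,i')\le t$.* Then $\mathrm{dist}(i,i')>4t$. The swap at scale $t$ between $i$ and $i'$ maps $e$ to $(i',u)$, where $u=\varphi^{-1}j\in B_t(i)$. By (a), $\varphi^2$ is a $t$-isomorphism from $u$ to $j'$. Both nodes are farther than $t$ from $i'$. Hence Lemma 2 at radius $t$ moves $u$ to $j'$ while fixing $i'$.

In both cases, (c) gives $\delta(e,f)\le12/\rho(t)=O(\log^2r/r)$.

**Disjoint neighborhoods.** Draw $R$ uniformly from $\{0,\dots,r\}$ and exchange $B_R(e)$ with $B_R(f)$ through $\varphi$. By (b), the cost is at most $4/(r+1)$.

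**The lower bound.** Take disjoint directed paths with $r+1$ and $r$ links, starting at $z$ and $z'$, and two isolated nodes $o,o'$. The pairs $(z,o)$ and $(z',o')$ have disjoint isomorphic $r$-neighborhoods. No directed path with $r+1$ links starts at $z'$. Every permutation mapping $z$ to $z'$ therefore breaks one of the $r+1$ links of the longer path. Some link is broken with probability at least $1/(r+1)$. ∎

## E Limitations and Possible Extensions

Our results rely on the uniform shuffle in the definition of $\mathbb C$. Identifiers that carry information must be recorded as attributes or randomized before use.

Two quantitative gaps remain. We do not know whether the logarithms in Theorem 5 are needed for overlapping neighborhoods. For binary outcomes and many probes, we show that both linear and exponential growth of the error occur, but we do not determine the growth for every graph.

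Finally, Section 5 concerns the interventional law of one probe. A counterfactual version for asymmetric graphs, and an empirical study of sensitivity, are left open.
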